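# Coupon Advertising with Private Values: Truthful Mechanisms and Tight Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the triggering-coupon model of Tong, Wu and Du, a seller lists a product at price $P$, gives coupons of value $C$ to seed users, and relies on word of mouth for the remaining sales. The seller is assumed to know every user's value for the product, although a user can gain a coupon by understating it. We ask how much of the optimal profit survives when the values must be elicited truthfully. In expectation, the best ratio is exactly $P/(P+C)$ if computation is unrestricted, and a polynomial-time mechanism gets arbitrarily close to a fraction $1-(C/P)^3/e$ of it, or better. If the guarantee must hold with high probability, or the mechanism must be deterministic, the best ratio is strictly smaller. On large linear threshold networks it is exactly
$$\rho=\frac{1+\xi-\xi^2}{(1+\xi)^2},\qquad\text{where }\ \xi+\xi^2-\xi^3=\frac CP,\quad 0<\xi<1,$$
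and a linear-time rule based on weighted degrees attains it. On these networks, a ratio of $\frac12-\epsilon$ with high probability, for every $\epsilon>0$, is therefore compatible with truthfulness if and only if $C/P\le(3+2\sqrt3)/9\approx0.718$.

## 1 Introduction

A coupon has two uses in viral marketing. It recruits a user who will spread the product, and it makes a sale to a user who finds the list price too high. Tong, Wu and Du [1] capture both uses in the triggering-coupon (T-C) model. They give sampling algorithms that find a $(\frac12-\epsilon)$-approximation to the most profitable seed set with high probability. These algorithms take the intrinsic value of each user as input, and [1] leaves aside how the seller obtains it.

**Known values vs. reported values.** Suppose that $v_1$ always influences $v_2$, and that $v_2$ is willing to pay the list price. The optimal solution seeds only $v_1$. If $v_2$ claims a value slightly below the price, the optimal solution gives her a coupon as well. An optimizing seller therefore rewards false reports. The obvious remedy is to decide each user's coupon without reading her own report. However, the optimum seeds every user with a low value, and withholds coupons only from users with a high value. The report that we must ignore is the one that matters most.

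**Expectation vs. high probability.** For an ordinary maximization algorithm these two guarantees are nearly equivalent, because we can repeat the algorithm and keep the best result. Keeping the best result destroys truthfulness, so for mechanisms the two guarantees must be studied separately.

**This paper.** Write $c=C/P\in(0,1)$. We compare truthful mechanisms with the optimum of a seller who knows all the values, and we assume no prior distribution.

1. The optimal ratio in expectation is $1/(1+c)$. A universally truthful mechanism attains it on every T-C network (Theorems 1 and 2).
2. A polynomial-time mechanism attains at least $(1-c^3/e)/(1+c)-\epsilon$ in expectation on every T-C network (Theorem 3).
3. On linear threshold networks, the optimal ratio with high probability is $\rho<1/(1+c)$, and so is the optimal deterministic ratio (Theorems 4, 6 and 7). The optimal rule withholds the coupon from user $v$ with probability $1/(\beta+d_v)$. Here $\beta$ is a constant and $d_v$ is the total weight of the edges from $v$ to users willing to pay the list price.

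**Organization.** Sec. 2 discusses earlier work and Sec. 3 sets up the problem. Secs. 4 and 5 treat the two kinds of guarantee, and Sec. 6 compares them. Sec. 7 lists open problems. Three technical proofs are in the appendix.

## 2 Related Work

**Profit Maximization.** The triggering model is due to Kempe *et al.* [2]. The algorithms of [1] combine it with the double greedy algorithm of Buchbinder *et al.* [3]. Lu and Lakshmanan [4], Arthur *et al.* [5] and Hartline *et al.* [6] study seeding and pricing when the values come from known distributions. These works do not elicit the values.

**Digital Goods Auctions.** Goldberg *et al.* [7] develop prior-free auctions in which each offer is independent of the bid of its recipient. Aggarwal *et al.* [8] relate such auctions to hat-guessing puzzles, and our parity device is a folklore strategy for these puzzles. Ben-Zwi *et al.* [9] show that every randomized digital goods auction has a deterministic counterpart with asymptotically the same revenue. Our derandomization step is modeled on their result.

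The closest work is that of Ben-Zwi and Newman [10] on auctions with two values, which is essentially our problem on a star. Their auction gives the ratio $1/(1+c)-o(1)$ on a star deterministically, and our Theorem 2 uses the same equal-revenue distribution as their lower bound. We show that this ratio extends to all networks in expectation, and that derandomization then costs a constant factor.

**Incentives in Networks.** Haghpanah *et al.* [11] study Bayesian auctions with positive externalities. Gravin and Lu [12] give prior-free auctions with externalities against a uniform-price benchmark. Our benchmark may discriminate between users. Singer [13] elicits seeding costs, and Mohite and Narahari [14] elicit influence probabilities. The requirement that nobody can affect her own selection also appears in Alon *et al.* [15]. We know of no earlier bounds on truthful mechanisms for the T-C model.

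## 3 Preliminaries

### 3.1 System Model

Let $G=(V,E)$ be a directed graph with $n$ users, $m$ edges and no loops. We normalize $P=1$ and $C=c$, and write $r=1-c$. As in [1], each user $v$ has a value $I_v\ge r$. She is *high* if $I_v\ge1$ and *low* otherwise. Let $H$ and $L$ be the sets of high and low users, and let $b\in\{0,1\}^V$ be the indicator vector of $H$. We write $b_{-v}$ for $b$ without its coordinate $v$.

Each high user $v$ independently draws a triggering set $T_v$ of in-neighbors from a given distribution. A low user has $T_v=\emptyset$. The outcome is called a *realization*. Let $R_v$ be the smallest set that contains $v$ and contains $T_u$ for each of its members $u$. Under a seed set $S$, user $v$ adopts exactly when $R_v\cap S\ne\emptyset$.

In a *linear threshold coupon (LT-C) network*, a high user $v$ has $T_v=\{u\}$ with probability $w_{(u,v)}$, and $T_v=\emptyset$ with the remaining probability.

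Seeds pay $r$ and all other adopters pay $1$. The profit is the expected total payment,
$$f(S)=\sum_v\Pr[R_v\cap S\neq\emptyset]-c|S|.$$
Let $\mathrm{OPT}=\max_S f(S)$. A low user never pays more than $r$, so
$$f(S)\ge r|S|,\qquad rn\le \mathrm{OPT}\le rn+c|H|.\tag{1}$$
Adding a low user to $S$ never decreases $f$.

### 3.2 Problem Definition

The graph, the triggering distributions and $c$ are public. Each user submits a bid of at least $r$, and a *mechanism* maps the bids to a possibly random seed set. Bids are binding, as in an auction: a non-seed reached by the diffusion buys at the list price exactly when her bid is at least $1$. The utility of an adopter is her value minus her payment. All other users have utility zero.

**Definition 1.** A mechanism is *truthful* if bidding $I_v$ maximizes the expected utility of $v$, whatever the others bid. It is *universally truthful* if this remains true after the mechanism's own coins are fixed.

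**Problem 1 (Truthful Profit Maximization).** Find the largest $\alpha$ for which a truthful mechanism guarantees, for all values, either (a) $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$, or (b) $f(S)\ge\alpha\,\mathrm{OPT}$ with probability $1-o(1)$.

The randomness in Problem 1 is that of the mechanism, since $f$ already averages over the diffusion. Asymptotic statements are for fixed $c$ and $n\to\infty$.

### 3.3 Truthfulness

**Lemma 1.**

(a) Suppose that a mechanism reads only $b$, and that $\Pr[v\in S]$ does not depend on $b_v$ for any $v$. Then it is truthful.

(b) In a truthful mechanism, fix the bids of all users but $v$. Let $x^+$ and $x^-$ be the values of $\Pr[v\in S]$ when $v$ bids $1$ and $1-c/2$, respectively. Then $x^+\ge x^-$.

*Proof.* The expected utility of $v$ is $x(I_v-r)+y(I_v-1)$, where $x=\Pr[v\in S]$ and $y$ is the probability that she buys at the list price. In (a), $x$ is fixed, $y$ is zero for all low bids, and $y$ is the same for all high bids. Hence the true bid is optimal. In (b), a user with $I_v=1$ has utility $cx$, and she must not prefer the lower bid. ∎

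## 4 Guarantees in Expectation

### 4.1 Parity Mechanism

Let $\mathcal A$ be any algorithm that maps $b$ to a seed set. If it is randomized, we draw its coins once and use them in all calls. We combine it with one observation: the parity of $\sum_{u\ne v}b_u$ does not depend on $b_v$, yet it takes one value on $H$ and the other on $L$.

> **Mechanism 1 (Parity).**
> 1. With probability $r/(1+c)$, return $V$.
> 2. Otherwise draw a fair bit $\omega$. Seed $v$ if $v\in\mathcal A(1,b_{-v})$ or if $\sum_{u\neq v}b_u\equiv\omega\pmod 2$.

**Theorem 1.** Mechanism 1 is universally truthful. If $\mathcal A$ has ratio $\alpha$ in expectation, then on every T-C network
$$\mathbb Ef(S)\ge\frac{r+c\alpha}{1+c}\,\mathrm{OPT}.$$
In particular, an exact algorithm gives the ratio $1/(1+c)$.

*Proof.* For fixed coins the decision on $v$ does not use $b_v$, so Lemma 1(a) applies.

If $\omega\equiv|H|$, step 2 returns $\mathcal A(b)\cup L$, whose profit is at least $f(\mathcal A(b))$. Otherwise it returns a superset of $H$, whose profit is at least $r|H|$. Each of these cases has overall probability $c/(1+c)$. By (1),
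$$(1+c)\,\mathbb Ef(S)\ge c\alpha\,\mathrm{OPT}+r\,(c|H|+rn)\ge(c\alpha+r)\,\mathrm{OPT}.\qquad∎$$

**Theorem 2.** No truthful mechanism has ratio $1/(1+c)+\epsilon$ in expectation for any $\epsilon>0$, even on LT-C networks.

*Proof.* Take a low center with an edge of weight $1$ to each of $k$ leaves. Independently, give each leaf the value $1$ with probability $r$ and the value $1-c/2$ with probability $c$. Conditioned on the other values, Lemma 1(b) bounds the expected payment of a leaf by
$$c\cdot rx^-+r(1-cx^+)\le r.$$
The mechanism thus earns at most $r(k+1)$ on average. The seed set $L$ earns $r+kr(1+c)$ on average. For some vector of values the ratio is therefore at most $(k+1)/(k(1+c)+1)$. Let $k\to\infty$. ∎

### 4.2 Equal-Chance Mechanism

Exact profit maximization is NP-hard. To obtain an efficient mechanism, we round a linear program so that every user has the same chance of a coupon, whatever the fractional solution is. The program is then free to use all the bids.

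For $v\in R\subseteq V$ and $x\in[0,1]^V$, let
$$g_{v,R}(x)=\min\Big\{1,\sum_{u\in R}x_u\Big\}-cx_v\ \ge 0.$$
Then $f(S)=\mathbb E\sum_vg_{v,R_v}(\mathbf 1_S)$.

> **Mechanism 2 (Equal Chance).**
> 1. Sample $l=\lceil 8(n+\ln(4/\epsilon))/(\epsilon r)^2\rceil$ realizations. Let $\hat f(x)$ be the average of $\sum_vg_{v,R_v}(x)$ over them.
> 2. Find $x\in[0,1]^V$ maximizing $\hat f$ by linear programming.
> 3. With probability $1/(1+c)$, withhold the coupon from each $v$ independently with probability $c(1-x_v)$. Otherwise withhold it from each $v$ independently with probability $x_v$. Seed the remaining users.

The second branch rounds the complement of $x$. A similar passage from directed to undirected cuts is studied in [16]. The analysis uses the concavity argument familiar from [17]. Define
$$\kappa=\sup_{k\ge2}\,c^{k+1}(1-1/k)^k\in[c^3/4,\ c^3/e],$$
where $k$ ranges over the integers.

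**Lemma 2.** For all $x$ and all $v\in R\subseteq V$, step 3 gives
$$\mathbb E\,g_{v,R}(\mathbf 1_S)\ge\frac{1-\kappa}{1+c}\,g_{v,R}(x).$$

*Proof.* See Appendix B.1. ∎

**Theorem 3.** Let $0<\epsilon<1$. Mechanism 2 is truthful and has ratio $\frac{1-\kappa}{1+c}-\epsilon$ in expectation on every T-C network. Given a sampler for the triggering sets, it runs in time polynomial in $n$, $1/\epsilon$ and $1/r$.

*Proof.* The coupon is withheld from $v$ with probability $\frac{c(1-x_v)+cx_v}{1+c}=\frac c{1+c}$, so Lemma 1(a) applies.

By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$ every set $S$ satisfies
$$|\hat f(\mathbf 1_S)-f(S)|\le\epsilon rn/4\le\epsilon\,\mathrm{OPT}/4.$$
On this event $\hat f(x)\ge(1-\epsilon/4)\,\mathrm{OPT}$, and Lemma 2 gives an expected profit of at least $(\frac{1-\kappa}{1+c}-\frac\epsilon2)\,\mathrm{OPT}$. Outside this event the profit is non-negative. ∎

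## 5 Guarantees with High Probability

Both mechanisms above can lose most of their profit on one unlucky coin. We now determine what is possible without this risk.

The function $\xi+\xi^2-\xi^3$ increases from $0$ to $1$ on $[0,1]$. Let $\xi$ be the point where it equals $c$, and put $\lambda=1+\xi-\xi^2$, so that $c=\xi\lambda$. Define
$$\rho=\frac{\lambda}{(1+\xi)^2},\quad \beta=\frac{1+\xi}{c},\quad \psi=\frac1\beta,\quad z=\frac{\lambda}{1+\xi},\quad d^*=\frac{1-\xi^2}{\lambda},\quad t(d)=\frac1{\beta+d}.$$
With $t^*=t(d^*)$, substitution gives
$$t^*=\frac{\xi}{1+\xi},\quad 1-z=\frac{\xi^2}{1+\xi}<\frac12,\quad \psi=\xi z,\quad \psi z=c\rho,\quad c\,t^{*2}=\psi(1-z).\tag2$$
We also have $\psi\le3/5$, since this is equivalent to $2\xi+5\xi^2(1-\xi)\le3$ and $\xi^2(1-\xi)\le 4/27$.

### 5.1 Degree Mechanism

If $T_v\neq\emptyset$, let the *parent* of $v$ be a uniformly random member of $T_v$. Let $p_{vu}$ be the probability that the parent of $v$ is $u$, and put
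$$s_v=1-\sum_up_{vu},\qquad \sigma=\sum_vs_v,\qquad d_u=\sum_vp_{vu}.$$
In an LT-C network, $d_u=\sum_{v\in H}w_{(u,v)}$.

> **Mechanism 3 (Degree).** Independently for each $v$, withhold the coupon with probability $t_v=1/(\beta+d_v)$. Seed the remaining users.

The degree $d_v$ does not depend on $b_v$. If we implement the rule by comparing $t_v$ with a uniform random number, Lemma 1(a) shows that it is universally truthful. On LT-C networks it takes $O(n+m)$ time.

The *chain* of $v$ lists $v$, her parent, the parent's parent, and so on. It stops at a user without a parent, or just before the first repetition. Let $f^\circ\le f$ be the profit when a user adopts only if her chain contains a seed. In an LT-C network the chain of $v$ is $R_v$, so $f^\circ=f$. Let $M$ be the expected number of users whose chain contains no seed.

**Lemma 3.** Let $J(d)=(1-z)(d-d^*)^2\,t(d)\ge0$. Then
$$\mathbb Ef^\circ(S)=\rho n+\psi(1-z)\sigma+\psi\sum_vJ(d_v)-M.$$

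*Proof.* We have the identity
$$t(d)=t^*-t^{*2}(d-d^*)+t^{*2}(d-d^*)^2t(d).$$
Since $1-d^*=\xi/\lambda$, we also have
$$r+ct^*-ct^{*2}(1-d^*)=\frac{1-\xi^2+\xi^3}{1+\xi}-\frac{\xi^4}{(1+\xi)^2}=\rho .$$
Together with (2), these give $r+c\,t(d)=\rho+\psi(1-z)(1-d)+\psi J(d)$. Now use $\mathbb Ef^\circ(S)=\sum_v(r+ct_v)-M$ and $\sum_v(1-d_v)=\sigma$. ∎

It remains to bound $M$. A *path* is a sequence $\gamma=(v_0,\dots,v_k)$ of distinct users, where $k\ge0$. Its weight
$$W(\gamma)=\prod_{i=0}^kt_{v_i}\prod_{i=0}^{k-1}p_{v_iv_{i+1}}$$
is the probability that the chain of $v_0$ begins with $\gamma$ and $\gamma$ contains no seed. Let $F_v$ be the total weight of the paths ending at $v$. For $u\ne v$, define $x_{uv}$ so that $t_ux_{uv}$ is the total weight of the paths from $u$ to $v$. Part (a) of the next lemma is the reason for the form of $t_v$.

**Lemma 4.** For all $u\ne v$:

(a) $F_v\le\psi$.

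(b) The paths that end at $v$ and contain $u$ have total weight at most $\psi x_{uv}$.

(c) $x_{uv}\le t_v\min\{1,d_v\}$, and $\sum_{w\ne v}t_wx_{wv}\le\psi t_vd_v$.

*Proof.* (a) Use induction on an upper bound for the length of the paths. The trivial path has weight $t_v\le\psi$. Removing the last user from every other path bounds the total by
$$t_v\Big(1+\sum_w\psi p_{wv}\Big)=t_v(1+\psi d_v)=\psi.$$

(b) Splitting each path at $u$ bounds the total by $F_ux_{uv}$.

(c) The quantity $x_{uv}/t_v$ is at most the probability that the chain of $u$ reaches $v$. This requires that some user has parent $v$, so the probability is at most $\min\{1,d_v\}$. Finally, $\sum_{w\ne v}t_wx_{wv}=F_v-t_v\le\psi-t_v=\psi t_vd_v$. ∎

Cycles are the main difficulty, because a chain that returns to an earlier user gets no further chance to meet a seed. The next lemma shows that the term $J$ pays for this.

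**Lemma 5.** For every user $v$,
$$\sum_up_{vu}\big(t_u+(1-t_u)x_{uv}-z\big)\le J(d_v).$$

*Proof.* See Appendix B.2. ∎

**Theorem 4.** On every LT-C network, Mechanism 3 satisfies $\mathbb Ef(S)\ge\rho\,\mathrm{OPT}$.

*Proof.* Let $O$ be an optimal set, and let $U$ be the expected number of users whose chain avoids $O$. Then $\mathrm{OPT}=n-c|O|-U$. We split $M$ into two parts.

*Chains that avoid $O$.* A chain with at least two users contains no seed with probability at most $\psi^2=\xi c\rho\le\rho$. The chain of $v$ consists of $v$ alone with probability $s_v$. In that case it contains no seed with probability at most $\psi=c\rho+\psi(1-z)$. These chains therefore contribute at most
$$\rho U+\psi(1-z)\sum_{v\notin O}s_v.$$

*Chains that meet $O$.* Let $\gamma$ be the initial part of such a chain up to its first user $v\in O$. The parent of $v$ is independent of the event that the chain begins with $\gamma$. If this parent is $u\notin\gamma$, then $u$ must also be a non-seed, which gives a further factor $t_u$. Write this factor as $t_u+(1-t_u)\mathbf 1[u\in\gamma]$ to cover both cases, and sum over $\gamma$. By Lemma 4(a,b), the contribution of $v$ is at most
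$$\psi\Big(s_v+\sum_up_{vu}\big(t_u+(1-t_u)x_{uv}\big)\Big).$$
By Lemma 5 and (2), this is at most
$$\psi\big(s_v+z(1-s_v)+J(d_v)\big)=c\rho+\psi(1-z)s_v+\psi J(d_v).$$

Adding the two parts gives $M\le\rho(U+c|O|)+\psi(1-z)\sigma+\psi\sum_vJ(d_v)$. Lemma 3 completes the proof. ∎

The rule also works for other triggering distributions, including independent cascades, when cycles are absent or unlikely.

**Theorem 5.** On every acyclic T-C network, Mechanism 3 satisfies $\mathbb Ef^\circ(S)\ge\rho\,\mathrm{OPT}$. On every T-C network with $\Pr[u\in T_v]\le\eta$ for all $u,v$, it satisfies $\mathbb Ef^\circ(S)\ge(\rho-4\eta)\,\mathrm{OPT}$.

*Proof.* The last user of a chain either has no parent or has a parent on the chain. By Lemma 4,
$$M\le\psi\sigma+\Delta,\qquad\text{where }\ \Delta=\psi\sum_{v,u}p_{vu}x_{uv}.$$
A user with an empty triggering set pays at most $r$, so $\mathrm{OPT}\le n-c\sigma$. Lemma 3 and (2) now give
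$$\mathbb Ef^\circ(S)\ge\rho(n-c\sigma)-\Delta\ge\rho\,\mathrm{OPT}-\Delta.$$
In an acyclic network $\Delta=0$.

In the second case, the chain of $u$ reaches $v$ in exactly $k$ steps with probability at most $\eta$. Hence $x_{uv}\le\eta\psi/(1-\psi)$, and $\psi\le3/5$ gives $\Delta\le\eta(n-\sigma)$. Under a uniformly random seed set, a user who has a parent pays the list price with probability at least $1/4$. Thus $n-\sigma\le4\,\mathrm{OPT}$. ∎

### 5.2 Concentration and Derandomization

**Lemma 6.** Consider a rule that withholds coupons independently with probabilities $t_v(b_{-v})\le\psi$, and let $\mu(b)=\mathbb Ef^\circ(S)$ under this rule. For every $\epsilon>0$ there is a constant $D$ such that the following hold for all large $n$.

(a) If all users with $d_v>D$ are also seeded, then $f(S)\ge\mu(b)-\epsilon n$ with probability $1-e^{-\Omega(n)}$. This mechanism is universally truthful.

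(b) Some deterministic truthful mechanism satisfies $f(S)\ge\mu(b)-\epsilon n$ for every $b$.

*Proof.* See Appendix B.3. ∎

**Theorem 6.** Fix $\epsilon>0$. On all sufficiently large LT-C networks, a universally truthful linear-time mechanism attains the ratio $\rho-\epsilon$ with probability $1-e^{-\Omega(n)}$. There is also a deterministic truthful mechanism with this ratio.

*Proof.* Apply Lemma 6 to Mechanism 3 with error $\epsilon r$. Then use Theorem 4 and $\mathrm{OPT}\ge rn$. ∎

The ratios of Theorem 5 carry over in the same way.

### 5.3 Optimality

**Theorem 7.** For every $\epsilon>0$ there is a $\delta>0$ with the following property. For all large $n$ there is an LT-C network on which every truthful mechanism, for some vector of values, returns a set with $f(S)<(\rho+\epsilon)\,\mathrm{OPT}$ with probability at least $\delta$.

*Proof.* We may assume $\rho+\epsilon\le1$. Take the complete directed graph with all weights $1/(n-1)$. Independently, give each user the value $1-c/2$ with probability $q=\xi/\lambda$, and the value $1$ otherwise. Note that $1-q=d^*$ and $cq=\xi^2$. For the returned set $S$, put
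$$a=|S|/n,\qquad y=|L\setminus S|/n,\qquad Z=y+qa\le1.$$
We show that truthfulness makes $Z$ large on average, while a high profit makes it small.

*Truthfulness.* Condition on the values of all users but one. By Lemma 1(b), her expected contribution to $nZ$ is
$$q(1-x^-)+q\big(qx^-+(1-q)x^+\big)\ge q.$$
Hence $\mathbb EZ\ge q$.

*The optimum.* With probability $1-o(1)$ we have $|L|=(q+o(1))n$. A chain then enters $L$ with probability at least $q/2$ in each step. It repeats a user within $\lceil\ln n\rceil$ steps with probability $o(1)$. Therefore $\mathrm{OPT}\ge f(L)\ge(1-\xi^2-o(1))n$.

*Profitable sets.* Let $\Theta=(\rho+\epsilon/2)(1-\xi^2)$, and suppose that $f(S)\ge\Theta n$, so that $a>0$. If the chain of a high non-seed reaches $S\cup L$, then by symmetry it first does so at a uniformly random member of $S\cup L$. The user adopts only if that member is a seed. Thus
$$\Theta\le\frac{f(S)}n\le a+(1-a-y)\frac a{a+y}-ca=\frac a{a+y}-ca.$$
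With $\theta=\Theta+ca$, this says $a+y\le a/\theta$. By the AM–GM inequality,
$$Z\le\frac a\theta-d^*a=\frac{1+d^*\Theta-\Theta/\theta-d^*\theta}{c}\le\frac{(1-\sqrt{d^*\Theta})^2}{c}=:q'.$$
Since $d^*\rho(1-\xi^2)=(1-\xi)^2$, we have $(1-\xi)^2<d^*\Theta<1$. Hence $q'<\xi^2/c=q$.

From $\mathbb EZ\ge q$ and $Z\le1$ we obtain $\Pr[f(S)<\Theta n]\ge q-q'$. Moreover, $\Theta n<(\rho+\epsilon)\,\mathrm{OPT}$ with probability $1-o(1)$. Averaging over the values proves the theorem with $\delta=(q-q')/2$. ∎

## 6 Discussions

**The two ratios always differ.** A direct calculation gives
$$\frac1{1+c}-\rho=\frac{\xi^3(1+2\xi-\xi^2)}{(1+c)(1+\xi)^2}>0 .$$
The table evaluates our formulas at several discounts.

| $C/P$ | Optimal in expectation | Mechanism 2, as $\epsilon\to0$ | Optimal with high probability (LT-C) |
|---|---|---|---|
| 0.25 | 0.800 | 0.797 | 0.793 |
| 0.50 | 0.667 | 0.646 | 0.630 |
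| 0.75 | 0.571 | 0.511 | 0.481 |
| 0.90 | 0.526 | 0.424 | 0.381 |
| $\to1$ | 0.500 | 0.316 | 0.250 |

**Comparison with known values.** We have $\rho\ge\frac12$ exactly when $\xi\le1/\sqrt3$, that is, when $c\le(3+2\sqrt3)/9$. Up to this discount, the high-probability guarantee of [1] can be obtained on large LT-C networks truthfully, in linear time, and without simulating the diffusion. Beyond it, no amount of computation suffices. The experiments of [1] use $c=0.9$, where the limit is about $0.381$.

**Binding bids.** Suppose instead that a user who bids low may still buy at the list price. Lemma 1(b) is unchanged, so Theorems 2 and 7 still hold. Mechanism 3 also remains truthful in expectation. Bidding low leaves a user's own coupon probability unchanged, and it can only lower the probabilities that the others are seeded. Our truthfulness proofs for Mechanisms 1 and 2 and for the deterministic mechanism do use binding bids.

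## 7 Conclusion and Future Work

We have determined the optimal truthful ratio for coupon advertising in expectation on all T-C networks, and with high probability on LT-C networks. Three questions remain open.

First, Theorem 7 is also an upper bound for the class of all T-C networks, but we have matched it only in the cases of Theorems 4 and 5. Second, Theorem 1 needs an exact optimizer to reach $1/(1+c)$, and we do not know the best polynomial-time ratio in expectation. Third, the deterministic mechanism of Theorem 6 is only shown to exist, and an efficient construction would be useful.

## References

[1] G. Tong, W. Wu and D.-Z. Du, "Coupon advertising in online social systems: Algorithms and sampling techniques," arXiv:1802.06946.

[2] D. Kempe, J. Kleinberg and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[3] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, "A tight linear time (1/2)-approximation for unconstrained submodular maximization," *SIAM J. Comput.*, 2015.

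[4] W. Lu and L. V. S. Lakshmanan, "Profit maximization over social networks," arXiv:1210.4211.

[5] D. Arthur, R. Motwani, A. Sharma and Y. Xu, "Pricing strategies for viral marketing on social networks," arXiv:0902.3485.

[6] J. Hartline, V. Mirrokni and M. Sundararajan, "Optimal marketing strategies over social networks," *WWW*, 2008.

[7] A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright, "Competitive auctions," *Games Econ. Behav.* 55, 2006.

[8] G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan, "Derandomization of auctions," *Games Econ. Behav.* 72, 2011.

[9] O. Ben-Zwi, I. Newman and G. Wolfovitz, "Hats, auctions and derandomization," *Random Struct. Algorithms* 46, 2015.

[10] O. Ben-Zwi and I. Newman, "Optimal bi-valued auctions," arXiv:1106.4677.

[11] N. Haghpanah, N. Immorlica, V. Mirrokni and K. Munagala, "Optimal auctions with positive network externalities," *EC*, 2011.

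[12] N. Gravin and P. Lu, "Competitive auctions for markets with positive externalities," arXiv:1107.5221.

[13] Y. Singer, "How to win friends and influence people, truthfully," *WSDM*, 2012.

[14] M. Mohite and Y. Narahari, "Incentive compatible influence maximization in social networks and application to viral marketing," arXiv:1102.0918.

[15] N. Alon, F. Fischer, A. Procaccia and M. Tennenholtz, "Sum of us: Strategyproof selection from the selectors," *TARK*, 2011.

[16] T.-V. Nakajima and S. Živný, "An approximation algorithm for Maximum DiCut vs. Cut," arXiv:2402.07863.

[17] M. Goemans and D. Williamson, "New 3/4-approximation algorithms for the maximum satisfiability problem," *SIAM J. Discrete Math.*, 1994.

[18] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[19] N. Alon and J. Spencer, *The Probabilistic Method*, Wiley.

## Appendix A: Bounded Differences and the Local Lemma

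**Bounded differences [18].** Let $X$ be a function of $k$ independent variables. If changing one variable changes $X$ by at most $B$, then for all $a>0$,
$$\Pr[X\le\mathbb EX-a]\le\exp\big(-2a^2/(kB^2)\big).$$
The same bound holds for the upper tail. Hoeffding's inequality is the special case of a sum.

**Lovász local lemma [19].** Consider finitely many events, each of probability at most $p$. Suppose that each is mutually independent of all but at most $k$ of the others. If $ep(k+1)\le1$, then with positive probability none of them occurs.

## Appendix B: Proofs

### B.1 Proof of Lemma 2

Let $|R|=k+1$, $a=x_v$ and $y=\sum_{u\in R\setminus\{v\}}x_u$. Since $\Pr[v\in S]=1/(1+c)$,
$$(1+c)\,\mathbb Eg_{v,R}(\mathbf 1_S)=1-c^{k+1}\prod_{u\in R}(1-x_u)-c\prod_{u\in R}x_u.$$
For $k=0$ this equals $r\ge ra=g_{v,R}(x)$. For $k\ge1$, the AM–GM inequality bounds it from below by
$$B(y)=1-c^{k+1}(1-a)(1-y/k)^k-ca\,(y/k)^k.$$
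We must show that $B(y)\ge(1-\kappa)(\min\{1,a+y\}-ca)$ on $[0,k]$. The left side is concave, and the right side is linear on $[0,1-a]$ and on $[1-a,k]$. It suffices to check the three endpoints. Two of them follow from $B(0)\ge a$ and $B(k)=1-ca$.

At $y=1-a$, write $\chi(y)=y(1-y/k)^k$. We need
$$c^{k+1}\chi(y)-ca\big(1-(y/k)^k\big)\le\kappa(1-ca).\tag3$$

**Case 1 ($k=1$).** The left side of (3) is
$$ca(c-a-ca)\le ca(c-a)(1-ca)\le\frac{c^3}4(1-ca).$$

**Case 2 ($k\ge2$).** On $[0,1]$,
$$\chi'(y)=(1-y/k)^{k-1}(1-y-y/k)\ge-\frac yk\Big(1-\frac yk\Big)\ge-\frac14 .$$
Hence $\chi(1-a)\le\chi(1)+a/4$. Also $(y/k)^k\le1/4$. The left side of (3) is therefore at most $\kappa+ca/4-3ca/4$. This is at most $\kappa(1-ca)$, because $\kappa\le1/2$. ∎

### B.2 Proof of Lemma 5

Put $d=d_v$, $\delta=\min\{1,d\}$, $\bar x=\delta\,t(\delta)$ and $\tau=t(1)=\psi/(1+\psi)$. By Lemma 4(c) and (2),
$$x_{uv}\le\bar x\le\tau<\tfrac12<z.$$

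**Case 1 ($\xi\le3/4$).** We have $t_u+(1-t_u)x_{uv}\le\psi+(1-\psi)\tau=2\tau$. Since $\psi=\xi z$, the inequality $2\tau\le z$ is equivalent to $1+\psi-2\xi\ge0$. This holds because
$$1+\psi-2\xi=\frac{1-\xi^2-\xi^3}{1+\xi}>0.$$
So no term of the sum is positive.

**Case 2 ($\xi>3/4$).** Here $1<\beta\le2$, because $2c-1-\xi=(1-\xi)(2\xi^2-1)\ge0$. For $0\le x<z$, define
$$A(x)=(\beta-1)x-\frac{1-\xi}{\xi},\qquad \phi(x)=\frac{\max\{A(x),0\}^2}{4(z-x)}.$$
Using $\beta z=1/\xi$ and $1/t_u=\beta+d_u$, we get
$$t_u+(1-t_u)x-z=t_u\big(A(x)-(z-x)d_u\big).$$
If this quantity is positive at $x=x_{uv}$, we bound $p_{vu}$ by $d_u$ and maximize the resulting quadratic $d_u(A(x)-(z-x)d_u)$. In all cases the term of $u$ is at most $t_u\phi(x_{uv})$.

Let $x^*=d^*t^*=\xi(1-\xi)/\lambda$. Since $\beta-1\le1$ and $x^*\le1-\xi$, we have $A(x^*)\le0$. If $\delta\le d^*$, then $\bar x\le x^*$, so every $\phi(x_{uv})$ vanishes and we are done.

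Now let $\delta>d^*$. We have $\phi(0)=0$, and $\phi(x)/x$ is non-decreasing on $(0,z)$. By Lemma 4(c) and $t_v\le t(\delta)$, the sum in the lemma is at most
$$\frac{\phi(\bar x)}{\bar x}\sum_ut_ux_{uv}\le\psi\,\phi(\bar x)\,\frac d\delta.\tag4$$
The numerator and denominator of $\phi(\bar x)$ are controlled by
$$A(\bar x)\le\bar x-x^*=\beta\,t^*\,t(\delta)\,(\delta-d^*),\qquad z-\bar x=t(\delta)\Big(\frac1\xi-(1-z)\delta\Big)\ge\frac{t(\delta)}2 .$$
Since $\beta\le2$ and $t^{*2}\le1-z$, it follows that
$$\psi\,\phi(\bar x)\le\frac\beta2\,t^{*2}\,t(\delta)(\delta-d^*)^2\le J(\delta).$$
Finally,
$$\frac{J(y)}y=(1-z)\Big(1-\frac{d^*}y\Big)\frac{y-d^*}{\beta+y}$$
is non-decreasing for $y\ge d^*$. Hence (4) is at most $J(\delta)\,d/\delta\le J(d)$. ∎

### B.3 Proof of Lemma 6

(a) Choose integers $D\ge2$ and $K$ with $1/D+\psi^K\le\epsilon/2$. Call $v$ a *hub* if $d_v>D$. Whether $v$ is a hub does not depend on $b_v$, so seeding the hubs preserves universal truthfulness. Since $\sum_vd_v\le n$, there are at most $n/D$ hubs.

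Fix $b$. For a set $S$ containing the hubs, let $Y(S)$ be the expected number of chains with no seed among their first $K$ users. A shorter chain is taken in full. Put
$$X(S)=n-c|S|-Y(S)\le f^\circ(S)\le f(S).$$
Seeding the hubs costs at most $n/D$. Truncating the chains costs at most $\psi^Kn$ in expectation. Thus $\mathbb EX\ge\mu(b)-\epsilon n/2$.

Changing the decision on a non-hub $u$ affects only the chains that reach $u$ within their first $K$ users and through non-hubs only. By induction on $j$, the expected number of chains that reach $u$ in this way after exactly $j$ steps is at most $D^j$. Hence $X$ changes by at most $D^K+1$. By the bounded differences inequality,
$$\Pr[f(S)<\mu(b)-\epsilon n]\le\exp\Big(-\frac{\epsilon^2n}{2(D^K+1)^2}\Big).\tag5$$

(b) For every pair $(v,b_{-v})$, draw an independent bit that decides whether $v$ is seeded, with the probability used in (a). Every table of such bits defines a deterministic mechanism, which is truthful by Lemma 1(a).

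For each $b$, consider the event that the table earns less than $\mu(b)-\epsilon n$ on $b$. Its probability is bounded by (5). The event depends on $n$ bits, and each of them is used by exactly one other vector. It is therefore mutually independent of all but at most $n$ of the other events. For large $n$, the local lemma gives a table for which none of these events occurs. ∎
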